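# Interactive Privacy for Unboundedly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We present the *graded mechanism*, a differentially private mechanism that answers any number of adaptively chosen predicate queries. Its errors have Gaussian tails at a scale $\sigma$ that does not depend on the number of queries: with high probability, for all $t$ at once, at most a $2\exp(-t^2/\sigma^2)$ fraction of the answers are off by $t$ or more. Over a domain $X$, a database of size $O(\sqrt{\log|X|\log(1/\tau)}/(\alpha\sigma^2))$ suffices for $(\alpha,\tau)$-differential privacy, and one of size $O(\log|X|/(\alpha\sigma^2))$ suffices when $\tau=0$. A single efficient interactive mechanism thus attains the optimal non-interactive rates for mean squared error, for maximum error, and for the quantiles in between.

A second implementation removes the domain size as well. If only specified changes to a record must be hidden, the database size depends on the number of bits that describe a change. Both the query stream and the domain may then be infinite.

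## 1 Introduction

A private database may be consulted for years, by analysts who choose each question after seeing earlier answers. How many questions can it support?

Consider a database of $n$ records from a domain $X$. A *predicate query* asks for the fraction of records with some property. Roth and Roughgarden [RR10] showed that their median mechanism answers $k$ adaptively chosen predicate queries within $\pm\epsilon$, with $(\alpha,\tau)$-differential privacy for negligible $\tau$, once $n$ is of order
$$\frac{\log|X|\,\log^3k\,\log(1/\epsilon)}{\alpha\epsilon^3}.$$
The private multiplicative weights mechanism of Hardt and Rothblum [HR10] (see also [GRU12, DR14]) reduced this to
$$O\!\left(\frac{\sqrt{\log|X|\log(1/\tau)}\;\log(k/\delta)}{\alpha\epsilon^2}\right),\tag{1}$$
where $\delta$ is the failure probability. For constant $\delta$, Lyu and Talwar [LT24], sharpening [BUV14], proved that (1) is optimal. Both mechanisms therefore have a finite lifetime. Once $\log k$ is large enough compared with $n$, they promise nothing about any answer.

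Is that necessary? The lower bounds only force *some* answer to be wrong. When all queries are known in advance, the projection mechanism of Nikolov, Talwar and Zhang [NTZ13] has a mean squared error independent of $k$, and Nikolov [Nik23] obtained the optimal such bound for $\tau=0$. These mechanisms project a noisy vector onto a polytope determined by the whole workload, so they are not interactive.

Two lines of recent work are also close to ours. For $\tau=0$, Fitzsimons [Fit26] proved that $O(\log|X|\log k/(\alpha\epsilon^2))$ records suffice for maximum error $\epsilon$, and Zou [Zou26] reached the square-root error rate in polynomial time. Both treat a workload given in advance. Nikolov and Tang [NT26] answer adaptive queries with error close to that of the best offline factorization mechanism. That benchmark suits large databases. On worst-case queries it grows polynomially with $\min\{k,|X|\}$.

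### 1.1 Our Results

We let the analyst attach a weight $p_i>0$ to each query $f_i$, subject to $\sum_ip_i\le1$. Queries and weights may be adaptive, and the stream may be infinite. With high probability, the answers $a_i$ of the graded mechanism satisfy
$$\sum_i p_i\exp\!\big((a_i-f_i(D))^2/\sigma^2\big)\le2,\tag{2}$$
provided $n$ is of order
$$\frac{\sqrt{\log|X|\cdot\min\{\log(1/\tau),\log|X|\}}}{\alpha\sigma^2}.$$
Theorem 4.1 gives the precise statement, which includes $\tau=0$. Taking $p_i=1/k$ yields the tail bound in the abstract and root mean squared error at most $\sigma$, however large $k$ is. *To our knowledge, no earlier interactive mechanism attains the optimal mean squared error, under either pure or approximate privacy.*

The same run has maximum error at most $\sigma\sqrt{\ln2k}$. For constant $\delta$ and $\tau>0$ this matches (1), which cannot be beaten. The gain is that the typical answer is more accurate by a factor $\sqrt{\log k}$, and remains accurate after (1) has become vacuous. For small $\delta$ we also improve (1) itself (Corollary 4.2). Section 4.3 shows that the bound is optimal at each quantile.

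Our second result concerns privacy for specified pairs of records, as in Blowfish privacy [HMD14] and partial differential privacy [GKMS22]. Suppose each record must be indistinguishable from at most $\Delta$ others. We obtain (2) from
$$O\!\left(\frac{\sqrt{\log\Delta\,\log(1/\tau)}+\log(1/\tau)}{\alpha\sigma^2}\right)$$
records (Theorem 5.1). *This bound involves neither $k$ nor $|X|$.* The query-release bounds of [GKMS22] gain from structure in the queries, and those of [GKK+24] gain when part of each record is public. We assume neither.

### 1.2 The Main Ideas

We keep the division into easy and hard steps from [RR10, DNRRV09], and the multiplicative weights hypothesis from [HR10]. One could try to remove $k$ by testing only a random subset of the queries. A union bound over those tests still loses a logarithmic factor, and it controls only one level of error.

We instead draw an integer *grade* $z$ from an exponential mechanism [MT07]. Grade zero means easy. Any other grade says that the hypothesis is off by about $z\sigma$, and triggers an update of that size. The progress made and the privacy spent both scale as $z^2$, so all error levels share one budget. The normalizing constant of the draw dominates the corresponding term of (2), up to constants in the exponent. One supermartingale then bounds all the terms together.

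For privacy, we show that the log-likelihood of *every* transcript has second derivative bounded below, as a function of the histogram. A single secret shift of the thresholds makes this true. Approximate privacy follows at once. Pure privacy follows after adding Laplace noise to a few histogram entries. Perturbing the input of a multiplicative weights process to obtain pure privacy is the approach of Zou [Zou26].

In Section 5, each possible record keeps its own forecast of the query and bets on the forecasts of its neighbors. Neighbors who disagree gain capital on those bets, and capital is conserved, so their total disagreement is bounded. Conserving capital through a fixed point is an idea from defensive forecasting [VTS05] (compare [BM07]), and the linear updates are of the type in [CMS07]. Our accounting there is a pairwise form of the charging arguments of [KMS21, CL23]. Such charging is also combined with a layered hypothesis, of a different kind, in [NT26].

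## 2 Preliminaries

A database $D$ is a multiset of $n$ elements of $X$. For $g:X\to\mathbb R$, let $g(D)$ be the average of $g$ over $D$, and let $g(\mu)$ be its mean under a distribution $\mu$. A query is any function $f:X\to[0,1]$, so predicates are a special case. The distribution $\mathrm{Lap}(s)$ has density $e^{-|t|/s}/(2s)$. Throughout, $\alpha,\sigma,\epsilon\in(0,1]$ and $\delta,\tau\le1/2$.

An analyst chooses each pair $(f_i,p_i)$ after seeing the earlier outputs, keeping $\sum_ip_i\le1$. For a real sequence $y$, we write $\|y\|\le s$ to mean $\sum_ip_i\exp(y_i^2/s^2)\le2$. By convexity of $t\mapsto e^{t^2}$, the bounds $\|y\|\le s$ and $\|y'\|\le s'$ imply $\|y+y'\|\le s+s'$.

**Definition 1.** A mechanism is *$(\sigma,\delta)$-subgaussian* if, for every database and every analyst, with probability at least $1-\delta$ it answers all queries and (2) holds. It is *$(\epsilon,\delta)$-useful* [RR10] if the same is true with (2) replaced by $\max_i|a_i-f_i(D)|\le\epsilon$.

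**Definition 2.** A mechanism *$(\alpha,\tau)$-protects* the pair $x,y\in X$ if the following holds whenever $D,D'$ differ by exchanging one copy of $x$ for one copy of $y$. For every analyst, the laws $P,P'$ of the transcript up to any fixed number of queries satisfy $P(S)\le e^\alpha P'(S)+\tau$ for all events $S$. The mechanism is *$(\alpha,\tau)$-differentially private* if it protects every pair.

By conditioning on the analyst's coins, we may assume the analyst is deterministic.

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^t$ with probability at most $e^{-t}$. We also use that, for $y\ge0$ and $K>0$, the integer $z=\lfloor y/(2K)\rfloor+1$ satisfies
$$zy-Kz^2=\frac{y^2}{4K}-K\Big(z-\frac y{2K}\Big)^2\ge\frac{y^2}{4K}-K.\tag{3}$$

**Lemma 2.1.** Let $K_1>0$, $K_2\ge0$ and $K_3\ge1$. Suppose each query $i$ has numbers $y_{i,1},\dots,y_{i,\Lambda}$ with mean $\bar y_i$, and
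$$\sum_{i,r}\ln\!\big(1+p_i\exp(y_{i,r}^2/K_1-K_2)\big)\le K_3\Lambda.$$
Then $\|\bar y\|\le\sqrt{2K_1(K_2+K_3)}$.

*Proof.* Each summand is convex in $y_{i,r}$. Put $x_i=p_i\exp(\bar y_i^2/K_1-K_2)$. Jensen's inequality gives $\sum_i\ln(1+x_i)\le K_3$, so $\sum_ix_i\le\prod_i(1+x_i)\le e^{K_3}$. That is, $\sum_ip_i\exp(\bar y_i^2/K_1)\le e^{K_2+K_3}$. With $\theta=1/(2(K_2+K_3))$, Hölder's inequality and $\sum_i p_i\le1$ give $\sum_ip_i\exp(\theta\bar y_i^2/K_1)\le e^{1/2}<2$. ∎

The next lemma is the usual passage from moments to privacy (see [BS16]).

**Lemma 2.2.** Let $\tau>0$ and $\lambda=2\ln(1/\tau)/\alpha$, so that $\lambda\ge1$. If $\mathrm E_P[(P/P')^\lambda]\le e^{\lambda\alpha/2}$, then $P(S)\le e^\alpha P'(S)+\tau$ for all $S$.

*Proof.* By Markov's inequality, the likelihood ratio $P/P'$ exceeds $e^\alpha$ with $P$-probability at most $e^{-\lambda\alpha/2}=\tau$. ∎

## 3 The Graded Mechanism: Basic Implementation

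Let $X$ be finite, with $|X|\ge2$. The mechanism has an *approximate* and a *pure* version, which differ only in Step 1. Both use the parameters
$$\eta=\frac\sigma{24},\qquad\Lambda=\left\lceil\frac{\ln|X|}{\eta^2}+\ln\frac3\delta\right\rceil.$$

---

**Figure 1: The graded mechanism.**

1. Let $v\in\mathbb R^X$ be the histogram of counts of $D$. In the pure version, independently for each $x$, with probability $1/|X|$ add $\mathrm{Lap}(6/\alpha)$ to $v(x)$. Draw $\xi\sim\mathrm{Lap}(1/\Lambda)$. Keep $v$ and $\xi$ secret.
2. Let $\mu$ be uniform on $X$, and let $N=0$.
3. On a query $f$ of weight $p$, repeat the following *round* until this query has had $\Lambda$ easy rounds. Then output the mean of its $\Lambda$ recorded values.
   - (a) Let $d=\langle f,v\rangle/n-f(\mu)$. Set $\omega_0=1$, and for integers $1\le|z|\le1/\eta$ set
   $$\omega_z=p\exp\!\big(zd/\eta-(5+\xi)z^2\big).$$
   Draw $z$ with probability $\omega_z/Z$, where $Z=\sum_z\omega_z$.
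   - (b) If $z=0$, the round is *easy*. Record $f(\mu)$.
   - (c) Otherwise it is *hard*. Multiply each $\mu(x)$ by $e^{\eta zf(x)}$, renormalize, and add $z^2$ to $N$.
   - (d) If $N>3\Lambda$, stop and declare failure.

---

The factor $p$ makes false alarms rare enough to be summable over the whole stream. A large discrepancy still forces a hard round, since the largest $\omega_z$ grows like $p\exp(\Omega(d^2/\eta^2))$. Averaging over $\Lambda$ easy rounds makes the failure probability exponentially small.

Since $z^2\le\eta^{-2}\le2\Lambda$, every execution, even a failed one, has
$$N\le5\Lambda.\tag{4}$$
Counting real arithmetic and sampling at unit cost, each query takes time $O(|X|+\Lambda/\eta)$. All hard rounds together add $O(\Lambda(|X|+1/\eta))$.

## 4 Analysis of the Graded Mechanism

**Theorem 4.1.** Consider any finite or infinite stream of adaptively chosen weighted queries.

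(a) For $\tau>0$, the approximate version is $(\sigma,\delta)$-subgaussian and $(\alpha,\tau)$-differentially private, provided
$$n\ge\frac{5\sqrt{\Lambda\ln(1/\tau)}}{\alpha\eta}=\Theta\!\left(\frac{\sqrt{\log(1/\tau)}}\alpha\left(\frac{\sqrt{\log|X|}}{\sigma^2}+\frac{\sqrt{\log(1/\delta)}}\sigma\right)\right).\tag{5}$$

(b) The pure version is $(\sigma,\delta)$-subgaussian and $(\alpha,0)$-differentially private, provided
$$n\ge\frac{24\max\{\sqrt{\Lambda\ln|X|},\ \ln(9/\delta)\}}{\alpha\eta}=\Theta\!\left(\frac{\log|X|}{\alpha\sigma^2}+\frac{\log(1/\delta)}{\alpha\sigma}\right).\tag{6}$$

**Corollary 4.2.** Under either condition, each of the following holds with probability at least $1-\delta$.

(i) For $k$ queries of weight $1/k$, and for all $t$ at once, at most $2ke^{-t^2/\sigma^2}$ answers have error $t$ or more. The root mean squared error is at most $\sigma$, and the maximum error is at most $\sigma\sqrt{\ln2k}$.

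(ii) There are fixed weights for an infinite stream such that, for all $k\ge3$ at once, the first $k$ answers have root mean squared error $O(\sigma\sqrt{\log\log k})$ and maximum error $O(\sigma\sqrt{\log k})$.

In particular, for $\tau>0$ and $k\ge2$, an $(\epsilon,\delta)$-useful and $(\alpha,\tau)$-private mechanism needs only
$$n=O\!\left(\frac{\sqrt{\log(1/\tau)}}\alpha\left(\frac{\sqrt{\log|X|}\,\log k}{\epsilon^2}+\frac{\sqrt{\log k\,\log(1/\delta)}}\epsilon\right)\right).$$

*Proof.* Part (i) follows from (2) by Markov's inequality, by Jensen's inequality, and by keeping a single term.

For (ii), take $p_i=2^{-j}/((j+1)(j+2))$ when $2^j\le i<2^{j+1}$. These weights sum to $1$, and (2) gives
$$\frac1k\sum_{i\le k}\exp\!\big((a_i-f_i(D))^2/\sigma^2\big)\le2(\log_2k+2)^2.$$
Now argue as in (i). For the last claim, put $\sigma=\epsilon/\sqrt{\ln2k}$ in (5). ∎

Section 4.1 proves the utility claims of Theorem 4.1, and Section 4.2 proves the privacy claims.

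### 4.1 Utility of the Graded Mechanism

Call the initialization *good* if $|\xi|\le1$ and the noise $L$ added to the histogram has $\|L\|_1\le\eta n/2$.

**Lemma 4.3.** Under the hypotheses of Theorem 4.1, the initialization is good with probability at least $1-2\delta/3$.

*Proof.* First, $\Pr[|\xi|>1]=e^{-\Lambda}\le\delta/3$. In the approximate version $L=0$. In the pure version,
$$\mathrm E\exp(\alpha\|L\|_1/12)=(1+1/|X|)^{|X|}\le e.$$
By (6), $\Pr[\|L\|_1>\eta n/2]\le e^{1-\alpha\eta n/24}\le\delta/3$. ∎

From now on, fix a good initialization. In each round write $d^*=f(D)-f(\mu)$, so that $|d-d^*|\le\eta/2$. Sums without an index run over all rounds so far.

**Lemma 4.4.** At all times, $\sum zd/\eta\le\Lambda+N$.

*Proof.* By Hoeffding's lemma, a round increases $\ln\mu(x)$ by
$$\eta zf(x)-\ln\mathrm E_\mu e^{\eta zf}\ge\eta z(f(x)-f(\mu))-\eta^2z^2/8.$$
The total increase is at most $\ln|X|$. Averaging over $x\in D$ gives $\sum zd^*/\eta\le\Lambda+N/8$. Replacing $d^*$ by $d$ adds at most $\sum|z|/2\le N/2$. ∎

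**Lemma 4.5.** With probability at least $1-\delta/3$, we have $N+\sum\ln Z\le3\Lambda$ at all times.

*Proof.* Associate with each round the factor
$$F=\frac{Z\exp(3z^2-zd/\eta)}{1+p}.$$
Its expectation given the past is
$$\frac{1+p\sum_{1\le|z|\le1/\eta}e^{-(2+\xi)z^2}}{1+p}\le1,$$
because $\xi\ge-1$ and $\sum_{z\ne0}e^{-z^2}<1$. By Ville's inequality, $\sum\ln F\le\Lambda$ at all times, except with probability $e^{-\Lambda}\le\delta/3$.

Each query has at most $\Lambda$ easy rounds, and there are at most $N$ hard rounds. Hence $\sum\ln(1+p)\le\Lambda+N$. With Lemma 4.4, this gives
$$\sum\ln F\ge\sum\ln Z+3N-2(\Lambda+N).$$
The claim follows. ∎

*Proof of utility in Theorem 4.1.* On the event of Lemma 4.5, Step 3(d) is never triggered, so every query is answered.

Consider an easy round and put $y=|d^*|/\eta\le1/\eta$. Let $z$ have the sign of $d^*$ (either sign if $d^*=0$) and magnitude $\lfloor y/14\rfloor+1\le1/\eta$. By (3),
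$$Z\ge1+\omega_z\ge1+p\exp(|z|y-7z^2)\ge1+p\exp(y^2/28-7).$$
Hard rounds have $\ln Z\ge0$. So Lemma 2.1 applies to the values $d^*/\eta$ of the easy rounds, with $(K_1,K_2,K_3)=(28,7,3)$. For query $i$, their mean is $(f_i(D)-a_i)/\eta$. Since $\eta\sqrt{560}\le\sigma$, we obtain (2). ∎

### 4.2 Privacy of the Graded Mechanism

We prove privacy even if all grades are published. Fix an analyst who asks a bounded number of queries. A transcript is then a complete sequence of grades. It determines the queries, weights, hypotheses and answers. The set of possible transcripts is finite and does not depend on $v$ or $\xi$.

For any $v\in\mathbb R^X$, let $P_v(T)>0$ be the probability of transcript $T$ when Steps 2 and 3 use $v$, averaged over $\xi$. Put
$$\rho=\frac{3\Lambda}{(\eta n)^2}.$$

**Lemma 4.6.** Suppose $|\langle f,u\rangle|\le1$ for every query $f$. Then, for all $v$ and $T$, the function $t\mapsto\ln P_{v+tu}(T)+\rho t^2$ is twice differentiable and convex.

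*Proof.* Let $l(t,\xi)$ be the log-probability of $T$ given $\xi$. It is the sum over rounds of $\ln\omega_z-\ln Z$, and each $\ln\omega_z$ is affine in $(t,\xi)$. Let $\mathrm E_r$ and $\mathrm{Var}_r$ refer to the distribution of the grade in round $r$, and let $f_{(r)}$ be that round's query. Put $H(t,\xi)=\sum_r\mathrm E_r[z^2]$. Then
$$\partial_t^2l=-\sum_r\frac{\langle f_{(r)},u\rangle^2}{(\eta n)^2}\mathrm{Var}_r[z]\ge-\frac H{(\eta n)^2},\qquad\partial_\xi l=H-N,$$
where $N$ is the final counter in $T$.

Let $\pi$ be the density of $\xi$, so that $|\pi'|\le\Lambda\pi$. Integration by parts gives
$$\int(H-N)e^l\pi\,d\xi=-\int e^l\pi'\,d\xi\le\Lambda\int e^l\pi\,d\xi.$$
The boundary terms vanish because $e^l\le1$. Write $\bar{\mathrm E}$ for expectation over $\xi$ with density proportional to $e^l\pi$. By (4), $\bar{\mathrm E}H\le N+\Lambda\le6\Lambda$.

The first two $t$-derivatives of $l$ are bounded, so we may differentiate under the integral:
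$$\frac{d^2}{dt^2}\ln\int e^l\pi\,d\xi=\bar{\mathrm E}[\partial_t^2l]+\overline{\mathrm{Var}}[\partial_tl]\ge-\frac{6\Lambda}{(\eta n)^2}=-2\rho.\qquad∎$$

*Proof of privacy in Theorem 4.1(a).* Let $v$ and $v+u$ be the histograms of $D$ and $D'$. Then $u=\mathbf 1_y-\mathbf 1_x$ for some $x,y$, and Lemma 4.6 applies. Take $\lambda$ as in Lemma 2.2. Convexity at the points $-\lambda$, $0$ and $1$ gives
$$P_v(T)^{1+\lambda}P_{v+u}(T)^{-\lambda}\le e^{\rho\lambda(1+\lambda)}P_{v-\lambda u}(T).$$
Sum over $T$. Since $P_{v-\lambda u}$ is a probability distribution, the moment in Lemma 2.2 is at most $e^{2\rho\lambda^2}$. By (5), $\rho\le\alpha^2/(8\ln(1/\tau))$, so this is at most $e^{\lambda\alpha/2}$. ∎

For pure privacy, we need the likelihood to vary slowly everywhere. Lemma 4.6 implies that wherever the likelihood is steep, it is much larger nearby. Even a rare perturbation of the input then dominates it.

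**Lemma 4.7.** Let $g:\mathbb R\to(0,1]$ be continuously differentiable, with $\ln g(t)+\rho t^2$ convex. Let $\bar g$ be its convolution with $\mathrm{Lap}(1/b)$, and let $G=(1-q)g+q\bar g$ for some $q\in(0,1]$. If $b^2/\rho\ge\ln(1/q)+2$, then $|G'|\le3bG$.

*Proof.* Differentiating the Laplace density gives $|\bar g'|\le b\bar g$. Fix $t$ and let $s=|g'(t)|/g(t)$. If $s\le3b$, the claim at $t$ is immediate.

Otherwise write $s=(r+2)b$ with $r>1$, and assume by symmetry that $g'(t)>0$. Convexity gives $g(t+w)\ge g(t)e^{sw-\rho w^2}$. For $0\le w\le b/\rho$ we have $\rho w^2\le bw$, so
$$q\bar g(t)\ge\frac{qb}2\,g(t)\int_0^{b/\rho}e^{rbw}\,dw=g(t)\,\frac{q(e^{rb^2/\rho}-1)}{2r}\ge g(t)\,\frac{e^{2r}-1}{2r}\ge\frac{3r}2\,g(t).$$
Hence $|g'(t)|\le3rb\,g(t)\le2bq\bar g(t)$. It follows that $|G'(t)|\le3bq\bar g(t)\le3bG(t)$. ∎

*Proof of privacy in Theorem 4.1(b).* Take $b=\alpha/6$ and $q=1/|X|$. By (6), $b^2/\rho\ge5\ln|X|\ge\ln|X|+2$.

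Fix a transcript $T$ and a coordinate $x$, and condition on the noise in all other coordinates. Lemmas 4.6 and 4.7 apply to $g(t)=P_{v+t\mathbf 1_x}(T)$. They show that changing the count of $x$ by one changes the probability of $T$ by a factor of at most $e^{\alpha/2}$. The bound survives averaging over the other noise. Exchanging a record changes two counts, for a total factor of $e^\alpha$. ∎

### 4.3 Optimality at Each Quantile

Lower bounds for maximum error also limit mechanisms that may err on a fraction of the queries.

**Proposition 4.8.** Let $k_0$ divide $k$. Suppose an $(\alpha,\tau)$-differentially private mechanism answers any $k$ queries so that, with probability $1-\delta$, fewer than $k/(2k_0)$ answers have error above $\epsilon$. Then some $(\alpha,\tau)$-differentially private mechanism with the same $n$ is $(\epsilon,\delta)$-useful for $k_0$ queries.

*Proof.* Ask each query $k/k_0$ times and return the median answer. An inaccurate median requires at least $k/(2k_0)$ inaccurate answers. ∎

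The graded mechanism meets this hypothesis with $\sigma^2=\epsilon^2/\ln(5k_0)$. For constant $\delta$, it then uses
$$O\!\left(\frac{\sqrt{\log|X|\cdot\min\{\log(1/\tau),\log|X|\}}\;\log k_0}{\alpha\epsilon^2}\right)$$
records. The known lower bounds for $k_0$ non-interactive queries have this same order: see [LT24, Theorems 4 and 8] for $\tau>0$ and [Har11] for $\tau=0$. In the parameter ranges where those bounds apply, no mechanism improves on ours by more than a constant factor, even if it is designed for a single quantile.

## 5 The Graded Mechanism: Domain-Free Implementation

Now let $X$ be finite or countable. A *code* is a symmetric function $\ell(x,y)\in[1,\infty]$ on pairs of distinct records such that
$$\sum_{y\ne x}2^{-\ell(x,y)}\le1\quad\text{for every }x.$$
A graph of maximum degree $\Delta\ge2$ gives a code with $\ell=\log_2\Delta$ on edges and $\ell=\infty$ elsewhere. In this section the parameters are
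$$\eta=\frac\sigma{310},\qquad\Lambda=\left\lceil\frac1{\eta^2}+\ln\frac2\delta\right\rceil.$$

**Theorem 5.1.** For every code $\ell$, the mechanism of Figure 2 is $(\sigma,\delta)$-subgaussian. For $\tau>0$, it $(\alpha,\tau)$-protects every pair $x,y$ for which
$$n\ge\max\left\{\frac{40\sqrt{V\ln(1/\tau)}}{\alpha\eta},\ \frac{\ln(1/\tau)}{\alpha\eta^2}\right\},\qquad\text{where }V=\frac{\ell(x,y)}{\eta^2}+58\Lambda.\tag{7}$$

For example, on any graph of bounded degree and for $\delta\ge\tau$, a database of size $O(\log(1/\tau)/(\alpha\sigma^2))$ supports an unlimited stream of arbitrary queries.

We replace the hypothesis $\mu$ by a sequence $h_0=f,h_1,h_2,\dots$ of increasingly smooth forecasts of the query. A query of weight about $2^{-J}$ is answered from $h_J$. A hard round now names a level as well as a grade.

### 5.1 Redefining the Hypothesis

The public state consists of weights $W(x,y)$ for $y\ne x$, and weights $A_j(x)$ for $j\ge1$. Initially
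$$W(x,y)=2^{-\ell(x,y)-1},\qquad A_j(x)=2^{-j-1}.$$
Given a query $f$, put $h_j=f$ for $j\le0$. For $j\ge1$, let $h_j:X\to[0,1]$ solve
$$\sum_yW(x,y)\big(h_j(y)-h_j(x)\big)+A_j(x)\big(h_{j-1}(x)-h_j(x)\big)=0\quad\text{for all }x.\tag{8}$$
This says that $h_j(x)$ is a weighted average of the values $h_j(y)$ and $h_{j-1}(x)$. Iterating that average from the zero function gives an increasing sequence in $[0,1]^X$. Its limit solves (8), and we use this solution. For finite $X$, it is found by solving a nonsingular linear system. For infinite $X$, we make no claim about running time.

For a query of weight $p$, let $J=\lfloor\log_2(1/p)\rfloor+1$, so that $p/2\le2^{-J}<p$. Grades are now integers with $1\le|z|\le1/(48\eta)$. For $0\le m\le J$, define
$$q_m=\sum_{i\ge0}4^{-i}h_{m-i}^2,\qquad g_{m,z}=\frac z\eta h_m-24z^2q_m,\qquad s_m=49-48\cdot2^{m-J}+2^{1-m},$$
$$\omega_{m,z}=2^{m-J}\exp\!\big(g_{m,z}(D)-g_{J,z}(D)-s_mz^2\big).$$

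---

**Figure 2: The domain-free implementation.**

Start with $N=0$. For each query, repeat the following round until the query has had $\Lambda$ easy rounds. Then output the mean of its recorded values.

- (a) Compute $h_1,\dots,h_J$. Draw an outcome with probability proportional to its weight. The outcome *easy* has weight $1$. For $0\le m<J$, the hard outcome $(m,z)$ has weight $\omega_{m,z}$.
- (b) If the round is easy, record $h_J(D)+\eta G$, where $G$ is a fresh standard Gaussian. Set $z=1$, and for integers $j\le J$ set $\chi_j=0$ and $c_j=8^{j-J}$.
- (c) If the outcome is $(m,z)$, add $4^{-m}z^2$ to $N$. For integers $j\le J$, set $\chi_j=\mathbf 1[j=m+1]$ and $c_j=8^{j-J}+8^{j-m-1}\mathbf 1[j\le m+1]$.
- (d) Let $\theta=\eta z$ and $b_j(x)=\theta\chi_j-48\theta^2c_jh_j(x)$. For all $x,y$ and $1\le j\le J$, update
$$W(x,y)\leftarrow W(x,y)\Big(1+\sum_{i=1}^Jb_i(x)\big(h_i(y)-h_i(x)\big)\Big),$$
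$$A_j(x)\leftarrow A_j(x)\Big(1+b_j(x)\big(h_{j-1}(x)-h_j(x)\big)\Big).$$
- (e) If $N>56\Lambda$, stop and declare failure.

---

In every round,
$$|\theta|\le\tfrac1{48},\qquad c_j\le2,\qquad\sum_{j\le J}c_j\le3,\qquad|b_j(x)|\le2|\theta|c_j.\tag{9}$$
Thus every multiplier in Step (d) is within $1/8$ of $1$, and we may apply $\ln(1+w)\ge w-w^2$ to it.

By (8), Step (d) preserves $\sum_yW(x,y)+\sum_jA_j(x)$, which starts at most $1$. Hence **no weight ever exceeds $1$**. Also, every execution has $N\le57\Lambda$. Each query takes finitely many rounds, since each of its hard rounds adds at least $4^{-J}$ to $N$.

### 5.2 Usefulness

We use the potential
$$\Phi=\eta^{-2}\sum_{j\ge1}2^{1-j}(-\ln A_j)(D).$$
It is nonnegative, and its initial value is $(6\ln2)/\eta^2\le5\Lambda$. The next lemma takes the place of Lemma 4.4.

**Lemma 5.2.** An easy round increases $\Phi$ by at most $48\cdot2^{-J}$. A hard round $(m,z)$ increases $\Phi+N$ by at most
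$$2^{-m}\ln\frac{\omega_{m+1,z}}{2\,\omega_{m,z}}.$$

*Proof.* Fix $x$ and put $\phi=h_{j-1}(x)-h_j(x)$. We have $2h_j\phi=h_{j-1}^2-h_j^2-\phi^2$, and $b_j^2\le24\theta^2c_j$ by (9). So $\ln A_j(x)$ increases by at least
$$b_j\phi-b_j^2\phi^2\ge\theta\chi_j(h_{j-1}-h_j)-24\theta^2c_j(h_{j-1}^2-h_j^2).$$
Since $h_j=f$ for $j\le0$, every $a\ge1$ satisfies
$$\sum_{j=1}^a2^{1-j}8^{j-a}(h_{j-1}^2-h_j^2)=2^{1-a}(q_{a-1}-q_a).$$
Moreover, $q_{a-1}-q_a=\frac34q_{a-1}-h_a^2\le1$. Taking $a=J$ proves the first claim.

In a hard round, we use both $a=J$ and $a=m+1$. The increase in $\Phi$ is at most
$$-2^{-m}\big(g_{m,z}(D)-g_{m+1,z}(D)\big)+48\cdot2^{-J}z^2.$$
Add the increase $4^{-m}z^2$ in $N$. Since $s_m-s_{m+1}=48\cdot2^{m-J}+2^{-m}$, the total is the stated bound. ∎

In each round, let $Y=\sum_z\omega_{0,z}$.

**Lemma 5.3.** With probability at least $1-\delta/2$, we have $N+\sum_{\text{easy}}\ln(1+Y)\le56\Lambda$ at all times.

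*Proof.* Let
$$\Psi=\Phi+N+\sum_{\text{easy}}\big(\ln(1+Y)-50\cdot2^{-J}\big).$$
We show that $e^\Psi$ is a supermartingale. Let $\Delta\Psi$ be the increment in a round.

For the outcome $(m,z)$, Lemma 5.2 and the weighted arithmetic-geometric mean inequality give
$$\omega_{m,z}e^{\Delta\Psi}\le(1-2^{-m})\,\omega_{m,z}+2^{-m-1}\omega_{m+1,z}.$$
The sum over $0\le m<J$ telescopes. Since $s_J\ge1$, we have $\sum_z\omega_{J,z}<1$. So the hard outcomes contribute at most
$$\sum_{m<J}\sum_z\omega_{m,z}-Y+2^{-J}.$$
For the easy outcome,
$$e^{\Delta\Psi}\le(1+Y)\exp(-2^{1-J})\le(1+Y)(1-2^{-J})\le1+Y-2^{-J}.$$
These two bounds add up to the total weight of all outcomes. Hence $\mathrm E\,e^{\Delta\Psi}\le1$.

By Ville's inequality, $\Psi\le6\Lambda$ at all times, except with probability $e^{-\Lambda}\le\delta/2$. Finally, $\Phi\ge0$ and $\sum_{\text{easy}}2^{-J}\le\Lambda$. ∎

*Proof of utility in Theorem 5.1.* On the event of Lemma 5.3, the mechanism never fails. In an easy round, put $y=|f(D)-h_J(D)|/\eta$. We have $q_0-q_J\le4/3$ and $s_0\le51$. So a grade with the sign of $f(D)-h_J(D)$ satisfies
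$$\omega_{0,z}\ge\tfrac p2\exp(|z|y-83z^2).$$
The magnitude $\lfloor y/166\rfloor+1$ is at most $1/(48\eta)$, so (3) gives $Y\ge p\exp(y^2/332-84)$. Apply Lemma 2.1 with constants $(332,84,56)$. The per-query means of $h_J(D)-f(D)$ then satisfy $\|\cdot\|\le305\eta$.

It remains to bound the Gaussian noise. Since $\mathrm Ee^{G^2/4}=\sqrt2$, the product of $(1+pe^{G^2/4})/(1+2p)$ over easy rounds is a supermartingale. Therefore, except with probability $\delta/2$,
$$\sum_{\text{easy}}\ln(1+pe^{G^2/4})\le3\Lambda.$$
By Lemma 2.1 with constants $(4,0,3)$, the per-query means of $\eta G$ satisfy $\|\cdot\|\le5\eta$. The two bounds add up to $310\eta=\sigma$. ∎

### 5.3 Privacy

Fix $x,y$ with $\ell(x,y)<\infty$. In each round, let $\nabla_j=h_j(y)-h_j(x)$, and define the round's *load* to be $z^2\sum_{j\le J}c_j\nabla_j^2$.

**Lemma 5.4.** In every execution, the total load is at most $V$.

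*Proof.* Let $1+U$ and $1+U'$ be a round's multipliers of $W(x,y)$ and $W(y,x)$. Put $Q=\sum_{j=1}^Jc_j\nabla_j^2$. Then
$$U+U'=\sum_{j=1}^J\big(b_j(x)-b_j(y)\big)\nabla_j=48\theta^2Q.$$
By (9) and Cauchy–Schwarz, $U^2$ and $U'^2$ are each at most $12\theta^2Q$. So $\ln(W(x,y)W(y,x))$ increases by at least $24\eta^2z^2Q$.

This logarithm starts at $-2(\ell(x,y)+1)\ln2\ge-3\ell(x,y)$ and is never positive. Hence the levels $j\ge1$ contribute at most $\ell(x,y)/\eta^2$ to the total load.

The levels $j\le0$ contribute at most $z^2\sum_{j\le0}c_j$ per round. In an easy round this is $\frac87\cdot8^{-J}\le p$. In a hard round it is $\frac87(8^{-J}+8^{-m-1})z^2\le4^{-m}z^2$. Their total is at most $\Lambda+N\le58\Lambda$. ∎

The last lemma lets us charge each draw only for the outcome that occurs.

**Lemma 5.5.** Let $R,R'$ be distributions on a finite set with $R'(o)\propto R(o)e^{u_o}$. If $\lambda\ge1$ and $\lambda|u_o|\le1/4$ for all $o$, then
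$$\mathrm E_{o\sim R}\big[(R(o)/R'(o))^\lambda\exp(-3\lambda^2u_o^2)\big]\le1.$$

*Proof.* The left side equals $(\mathrm Ee^u)^\lambda\cdot\mathrm Ee^{-\lambda u-3\lambda^2u^2}$. For $|w|\le1/4$, we have $e^w\le1+w+w^2$ and
$$\ln(1-w-w^2)\ge-(w+w^2)-(w+w^2)^2\ge-w-3w^2.$$
So the product is at most $\exp(\lambda\mathrm Eu+\lambda\mathrm Eu^2)\exp(-\lambda\mathrm Eu-\lambda^2\mathrm Eu^2)\le1$. ∎

*Proof of privacy in Theorem 5.1.* Let $D'$ be obtained from $D$ by replacing $x$ with $y$. We publish all outcomes and recorded values. Given a transcript, the state and the forecasts are then the same under $D$ and $D'$.

Passing from $D$ to $D'$ leaves the weight of the easy outcome unchanged. It adds some amount $u_{m,z}$ to $\ln\omega_{m,z}$. Since $48\eta|z|\le1$,
$$|g_{m,z}(y)-g_{m,z}(x)|\le\frac{2|z|}\eta\sum_{i\ge0}4^{-i}|\nabla_{m-i}|.$$
Applying this at levels $m$ and $J$ gives $|u_{m,z}|\le1/(9\eta^2n)$. By Cauchy–Schwarz, it also gives
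$$u_{m,z}^2\le\frac{16z^2}{(\eta n)^2}\sum_{i\ge0}8^{-i}\big(\nabla_{m-i}^2+\nabla_{J-i}^2\big).$$
If $(m,z)$ is drawn, the right side is at most $128/(\eta n)^2$ times the load of that round.

In an easy round, the mean of the Gaussian moves by $u=\nabla_J/(\eta n)$ standard deviations, and $u^2$ obeys the same bound. The $\lambda$th moment of this likelihood ratio is $e^{\lambda(\lambda+1)u^2/2}$, which is at most $e^{3\lambda^2u^2}$ for $\lambda\ge1$.

Take $\lambda$ as in Lemma 2.2. The second condition in (7) gives $\lambda|u_{m,z}|\le1/4$, so Lemma 5.5 applies to every draw. Under $D$, the process
$$(P/P')^\lambda\exp\Big(-3\lambda^2\sum u^2\Big)$$
is therefore a nonnegative supermartingale. Here $P/P'$ is the likelihood ratio of the transcript so far, and the sum runs over the realized outcomes and Gaussian draws.

By Lemma 5.4 and the first condition in (7), every transcript has
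$$\sum u^2\le\frac{128V}{(\eta n)^2}\le\frac{\alpha^2}{12\ln(1/\tau)}.$$
Optional stopping now gives $\mathrm E_P[(P/P')^\lambda]\le e^{\lambda\alpha/2}$, and Lemma 2.2 completes the proof. ∎

## 6 Conclusion

In interactive query release, the number of queries affects only the tail of the error distribution. The scale of that distribution is set by the database size, the domain and the privacy parameters. Up to constants, its worst-case value is the same as if all queries had been announced in advance.

Two questions about the domain-free implementation remain. We do not know whether its additive $\log(1/\tau)$ term can be removed. We also have no analogue of it for $\tau=0$, since the perturbation of Section 4.2 is calibrated to $|X|$.
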